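# The Exact Variance of Greedy Quantile Regression Forests and the Upward Bias of Variable Importance

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance of an honest greedy forest with subsample size $s$ has been known only up to a power of $\log s$. For variable importance this factor is decisive, because the bias of the usual estimator is the difference between the variances of two forests. We determine the factor and its constant for quantile regression forests that optimize the usual split criterion over all covariates and thresholds, apart from a random cut made with an arbitrarily small fixed probability. With $p$ covariates, the variance is asymptotic to $\eta\,\tau(1-\tau)f^{-2}\,s/\{n(\log s)^{(p-1)/2}\}$, where $f$ is the conditional density at the quantile. The constant $\eta$ depends on the distribution only through the number of active covariates. The proof rests on a local limit theorem for the shape of a greedy leaf. It follows that the two variances never cancel. The leading bias of variable importance comes from the smaller forest alone and is strictly positive, so an irrelevant covariate is declared important with probability tending to one.

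## 1 Introduction

Quantile regression forests (Meinshausen, 2006; Athey et al., 2019) estimate a conditional quantile by a weighted sample quantile, with weights learned by trees. A common way to judge a group $S$ of covariates is to fit one forest with the group and one without it, and to compare their pinball losses on held-out data. Williamson et al. (2023) give conditions under which such comparisons are asymptotically normal, but deep forests often converge too slowly to meet them.

Nakamura and Shiraishi (2025) study what happens in that case. For undersmoothed honest forests with $s\asymp n^\beta$, they obtain the bias
$$
\frac sn\cdot\frac{\tau(1-\tau)}2\,\mathbb E\left[\frac{\eta_{-S}(X)}{f_{\tau,-S}(X)}-\frac{\eta(X)}{f_\tau(X)}\right],\tag{1}
$$
which competes with the sampling error at $\beta=1/2$. Here $f_\tau$ is the conditional density at the quantile, and $\eta$ is the limit of $n/s$ times the sum of squared forest weights. They assert that $\eta$ is positive but do not evaluate it. Formula (1) therefore leaves open the sign of the bias, and whether its two terms cancel.

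Evaluating $\eta$ means finding the variance of a forest. When splits use the responses, the arguments of Wager and Athey (2018) place this variance between multiples of $s/\{n(\log s)^p\}$ and $s/n$. Sharper results concern other kinds of partitions. Lin and Jeon (2006) give a lower bound with logarithmic exponent $p-1$ for nonadaptive forests. Klusowski (2021), improving on Biau (2012), finds the exponent $(p-1)/2$ for centered forests, which cut random coordinates at their midpoints. His is the closest earlier result, and we follow it in reducing the variance to the overlap of two leaves. Cattaneo et al. (2023) find the exact variance of Mondrian forests, and Mei et al. (2026) analyze a population version of CART. We know of no result giving even the order of the variance for deep forests that maximize an empirical criterion.

The obstacle is dependence. Each greedy cut is computed from observations that have already determined all earlier cuts, so successive cuts are neither independent nor Markov. We overcome this and obtain three results.

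First, we prove a local limit theorem for the shape of a leaf of a greedy tree grown on noise (Theorem 1).

Second, we find the exact variance of the forest, with or without signal (Theorems 2 and 3). The scaled sum of squared weights is asymptotic to a constant times $(\log s)^{-(p-1)/2}$. For our forests, the limit $\eta$ in (1) is thus zero whenever $p\ge2$.

Third, we find the bias that replaces (1) (Theorem 4 and Corollary 1):

- It has order $s/\{n(\log s)^{(p-|S|-1)/2}\}$ and is strictly positive. The full forest does not contribute to its leading term.
- If $\beta>1/2$, or if $S$ has no importance, the Wald interval lies entirely above the true importance with probability tending to one.

Mentch and Zhou (2022) observed empirically that noise covariates can improve a tree ensemble and test as significant, and motivated this through linear models. A recent preprint (arXiv:2612.13104) studies the effect of noise covariates on population trees. Our results prove the phenomenon for greedy forests fitted to data.

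Section 2 fixes notation. Section 3 treats the forest and Section 4 treats variable importance. Section 5 discusses the scope of the results. Proofs are in the appendices.

## 2 Preliminaries and Definitions

### 2.1 Quantiles and Variable Importance

Let $(X,Y)\in[0,1]^p\times\mathbb R$, and let $P$ be the law of $X$. Fix $\tau\in(0,1)$. Write $f(y\mid x)$ and $F(y\mid x)$ for the conditional density and distribution function, $q(x)$ for the conditional $\tau$-quantile, and $f_\tau(x)=f(q(x)\mid x)$. A subscript $-S$ denotes the same objects for $(X_{-S},Y)$. With $\rho_\tau(u)=u(\tau-\mathbf 1\{u<0\})$, the importance of $S$ is
$$
V_\tau(S)=\mathbb E\big[\rho_\tau(Y-q_{-S}(X))-\rho_\tau(Y-q(X))\big].
$$

### 2.2 Shapes of Boxes

Let $\Pi$ be the orthogonal projection onto $\mathbb H=\{z\in\mathbb R^p:\sum_jz_j=0\}$. A box $B$ with side lengths $w_1,\dots,w_p$ has volume $|B|$ and *shape*
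$$
Z(B)=\Pi(\log w_1,\dots,\log w_p).
$$
The *relative position* of a point in $B$ is its image when $B$ is rescaled to $[0,1]^p$. We write $\varphi_v$ for the density of $\mathcal N(0,vI)$ on $\mathbb H$. When $p=1$, densities and determinants on $\mathbb H$ equal one.

A quantity is *negligible in $\ell$* if it is $O(e^{-\ell^c})$ for some $c>0$.

## 3 Asymptotic Theory for Greedy Forests

### 3.1 Estimator and Forest Construction

Fix $\alpha\in(0,1/5]$, $\gamma\in(0,1)$ and an integer $k_0\ge2$. Each tree draws $s=2m$ of the $n$ i.i.d. observations without replacement. It divides them at random into $m$ structure points and $m$ estimation points.

A node with $N<k_0$ structure points is a leaf. In any other node, a cut is *admissible* if each child receives at least $\alpha N$ structure points. The node is cut in one of two ways.

**Greedy cut (probability $1-\gamma$).** Let $I_i$ indicate that $Y_i$ is among the $\lceil\tau N\rceil$ smallest responses in the node. Maximize
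$$
\Delta=\frac{n_1n_2}{N^2}(\bar I_1-\bar I_2)^2
$$
over all coordinates and admissible cuts, where $n_1,n_2$ and $\bar I_1,\bar I_2$ are the counts and means in the two children. Break ties at random, and place the threshold midway between the neighboring observations.

**Random cut (probability $\gamma$).** Choose a coordinate uniformly, then a threshold uniformly from the admissible interval.

Random cuts enforce the random-split condition of Wager and Athey (2018). Wang et al. (2018) use a similar device.

Let $L(x)$ be the leaf containing $x$. A tree spreads weight one equally over the estimation points in $L(x)$, and gives no weight if there are none. Let $W_i(x)$ be the weight of observation $i$, averaged over all subsamples and all randomization. The estimator is
$$
\hat q(x)=\inf\Big\{y:\sum_iW_i(x)\big(\tau-\mathbf 1\{Y_i\le y\}\big)\le0\Big\},
$$
truncated to a fixed compact interval whose interior contains the range of $q$.

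The variance scaling factor of the normalized weights is
$$
\hat\eta(x)=\frac ns\cdot\frac{\sum_iW_i(x)^2}{(\sum_iW_i(x))^2}.
$$
To define its population version, note that an estimation point at $x'$ has expected tree weight
$$
\bar W(x,x')=\mathbb E\left[\mathbf 1\{x'\in L(x)\}\,\frac{1-\{1-P(L(x))\}^m}{mP(L(x))}\right].
$$
This kernel is symmetric and at most one. Put
$$
\omega(x)=m\int\bar W(x,x')\,dP(x'),\qquad \eta_s(x)=\frac m{2\omega(x)^2}\int\bar W(x,x')^2\,dP(x').
$$
Here $\omega(x)$ is the probability that $L(x)$ contains an estimation point.

### 3.2 Assumptions

**Assumption 1 (Data Regularity).**

1. The density of $X$ is positive and Lipschitz on $[0,1]^p$, and $q$ is Lipschitz.
2. $Y$ takes values in an open interval $\mathcal Y$. The density $f(y\mid x)$ is positive, bounded and Lipschitz on $[0,1]^p\times\mathcal Y$.
3. $|\log f(y\mid x)-\log f(y\mid x')|\le\Phi(y)|x-x'|$, where $\mathbb Ee^{c\Phi(Y)}<\infty$ for some $c>0$.

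**Assumption 2 (Active Covariates).** There is a set $R$ of $r\in\{0,\dots,p\}$ coordinates such that the joint density of $(X,Y)$ depends on $x$ only through $x_R$. The gradient of $q$ is Lipschitz, and $\partial_jq\ne0$ almost everywhere for each $j\in R$.

**Assumption 3 (Undersmoothing).** $s\asymp n^\beta$ with $0<\beta<1$, and for some $c>0$,
$$
\epsilon(s):=\sup_x\mathbb E\sup_{x'\in L(x)}|q(x')-q(x)|=O\big(n^{-c}\sqrt{s/n}\big).
$$

Assumption 1 covers smooth Gaussian location-scale models. When $r=p$, Assumption 2 allows dependence among all the covariates. Assumption 3 is the undersmoothing condition of Nakamura and Shiraishi, with a polynomial margin. By Lemma 1 it holds for all $\beta$ close to one, and it holds for every $\beta$ if $q$ is constant.

### 3.3 A Local Limit Theorem for the Leaf

The *noise model with $N$ points* consists of $N$ uniform structure points, continuous i.i.d. responses independent of them, and an independent uniform target $x$. The tree uses only the ranks of the responses, so their law is irrelevant.

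**Theorem 1 (Local Limit Theorem).** There are a constant $\sigma>0$ and a positive random variable $\Lambda$, depending only on $(p,\tau,\alpha,\gamma,k_0)$, with the following property. In the noise model with $\ell=\log N\to\infty$, one can define $(Z_N,\Lambda_N,U_N)$ such that:

1. Except with negligible probability, the leaf $L(x)$ has shape $Z_N$, the relative position of $x$ in it is $U_N$, and $\log(N|L(x)|/\Lambda_N)$ is negligible.
2. $U_N$ is uniform and independent of $\Lambda_N$, and $\Lambda_N\xrightarrow{d}\Lambda$.
3. Given $(\Lambda_N,U_N)$, the vector $Z_N$ has a density $\varphi^N$ on $\mathbb H$, and
$$
\mathbb E\|\varphi^N-\varphi_{\sigma^2\ell}\|_\infty=o(\ell^{-(p-1)/2}).
$$

*Proof.* See Appendices B and C. The main step finds, along the path to $x$, many nodes whose observations are distributed almost as a new sample. ∎

### 3.4 Exact Variance Scaling

Let $\tilde\Lambda$ be an independent copy of $\Lambda$. Let $\chi^{*p}$ be the $p$-fold convolution of $\chi(t)=e^{-|t|/2}(1-e^{-|t|}/3)$, and put
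$$
\kappa=\frac{\sqrt p}{2\{\mathbb E(1-e^{-\Lambda})\}^2}\,\mathbb E\left[\frac{(1-e^{-\Lambda})(1-e^{-\tilde\Lambda})}{\sqrt{\Lambda\tilde\Lambda}}\;\chi^{*p}\Big(\log\frac\Lambda{\tilde\Lambda}\Big)\right].
$$

Two further constants describe the upper part of the tree, where the signal determines the greedy cuts. For $r=0$, put $\theta=1$ and $\Sigma=0$. For $r\ge1$, number the coordinates so that $R=\{1,\dots,r\}$, and put $e_R=r^{-1}\sum_{j\le r}e_j$. Let $U^*$ have density $2u/(1-2\alpha)$ on $[\alpha,1-\alpha]$, and define
$$
\mathbf v=\begin{cases}(\log2)\,e_R&\text{with probability }1-\gamma,\\ -(\log U^*)\,e_R&\text{with probability }\gamma r/p,\\ -(\log U^*)\,e_j&\text{with probability }\gamma/p,\text{ for each }j>r.\end{cases}
$$
With $D=2\mathbf v_1+\sum_j\mathbf v_j$, put
$$
\theta=\frac{2\,\mathbb E\mathbf v_1}{\mathbb ED},\qquad \Sigma=\frac1{\mathbb ED}\operatorname{Cov}\Big\{\Pi\Big(\mathbf v-D\,\frac{\mathbb E\mathbf v}{\mathbb ED}\Big)\Big\}.
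$$

**Theorem 2 (Variance Scaling).** Suppose Assumption 1 holds, and let $s\to\infty$.

1. $\int\eta_s\,dP=O\big((\log s)^{-(p-1)/2}\big)$.
2. If Assumption 2 also holds, then in $L^1(P)$,
$$
(\log s)^{(p-1)/2}\,\eta_s\ \longrightarrow\ \eta_{p,r}:=\kappa\,\det\nolimits_{\mathbb H}\big\{4\pi(\theta\sigma^2I+\Sigma)\big\}^{-1/2}\in(0,\infty).
$$

*Proof.* See Appendix D. ∎

**Remark 1.** Two leaves around $x$ have comparable volumes, so they overlap substantially only if their shapes agree to within a constant. The shape diffuses in $p-1$ dimensions for a time of order $\log s$, which explains the exponent. If all covariates are active, then $\Sigma=0$ and $\theta=2/(p+2)$, so
$$
\eta_{p,p}=(1+p/2)^{(p-1)/2}\,\eta_{p,0}.
$$
This factor is the variance cost of adapting to the signal. It does not depend on the strength of the signal.

### 3.5 Asymptotic Normality and Excess Risk

Write $\mathcal E(\hat q)$ for the pinball risk of $\hat q$ on a new observation, minus that of $q$.

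**Theorem 3 (Normality and Risk).** Suppose Assumptions 1–3 hold. Put $v_n=s/\{n(\log s)^{(p-1)/2}\}$, and let $X\sim P$ be independent of the sample. Then $(\log s)^{(p-1)/2}\hat\eta(X)\xrightarrow{p}\eta_{p,r}$, and
$$
\frac{f_\tau(X)\{\hat q(X)-q(X)\}}{\sqrt{v_n}}\xrightarrow{d}\mathcal N\big(0,\tau(1-\tau)\eta_{p,r}\big),\qquad
\frac{\mathcal E(\hat q)}{v_n}\xrightarrow{p}\frac{\tau(1-\tau)}2\,\eta_{p,r}\,\mathbb E\frac1{f_\tau(X)}.
$$
The normal limit also holds conditionally on $X$, in probability.

*Proof.* See Appendix E. ∎

In this regime, appending one independent uniform covariate divides the excess risk by a factor of order $\sqrt{\log s}$.

## 4 Asymptotic Analysis for Variable Importance

Fit $\hat q$ and $\hat q_{-S}$ on the same $n$ observations, with the same tuning parameters. On $n$ further observations, let $\hat V_\tau(S)$ and $\hat\sigma_S^2$ be the sample mean and variance of
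$$
\rho_\tau(Y_i-\hat q_{-S}(X_i))-\rho_\tau(Y_i-\hat q(X_i)).
$$
Let $V_n^*$ be the same mean computed with the true quantile functions, so that $V_n^*-V_\tau(S)=O_p(n^{-1/2})$.

### 4.1 The Exact Bias

**Theorem 4 (Upward Bias).** Let $d=p-|S|$ satisfy $1\le d<p$. Suppose Assumptions 1 and 3 hold for both forests, and Assumption 2 holds for $(X_{-S},Y)$ with $r$ active covariates. Then
$$
\frac{n(\log s)^{(d-1)/2}}s\big\{\hat V_\tau(S)-V_n^*\big\}\ \xrightarrow{p}\ \frac{\tau(1-\tau)}2\,\eta_{d,r}\,\mathbb E\frac1{f_{\tau,-S}(X)}\ >\ 0.
$$

*Proof.* See Appendix E. ∎

Assumption 2 is not imposed on the full model. The covariates in $S$ may be relevant or irrelevant, and may be correlated with the others. The limit does not depend on their distribution.

### 4.2 Failure of Wald Inference

**Corollary 1.** Under the conditions of Theorem 4, suppose that $\beta>1/2$ or that $V_\tau(S)=0$. Then
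$$
\sqrt n\,\{\hat V_\tau(S)-V_\tau(S)\}/\hat\sigma_S\xrightarrow{p}+\infty.
$$

*Proof.* Put $b_n=s/\{n(\log s)^{(d-1)/2}\}$. The loss differences are bounded, so $\hat\sigma_S=O(1)$. If $\beta>1/2$, then $\sqrt n\,b_n\to\infty$, and Theorem 4 gives the claim.

If $V_\tau(S)=0$, then $q=q_{-S}$ almost everywhere and $V_n^*=0$. The loss is Lipschitz, so (E.1) and Theorem 2 give $\hat\sigma_S^2=O_p(b_n)$. The statistic is then of order at least $\sqrt{nb_n}\to\infty$. ∎

## 5 Discussion

### 5.1 Relation to the Phase Transition

Corollary 1 confirms the conclusion of Nakamura and Shiraishi that inference fails for $\beta>1/2$, and it identifies the direction of the failure. Their limiting constant cannot establish this for our forests, since it is zero when $p-|S|\ge2$. Formula (1) does remain valid with $\eta_s$ in place of $\eta$, as (E.2) shows.

### 5.2 Limitations and Future Directions

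The dimension is fixed, the number of trees is infinite, and the results hold at most target points rather than at every point. The gain from noise covariates is proved at a common undersmoothing value of $s$, and need not survive separate tuning of the two forests. The quantities $\sigma$ and $\Lambda$ are distribution-free, but we have no closed form for them. Our proofs use $\gamma>0$ and $\beta<1$, and we leave the exact variance at $\gamma=0$ and at $s\asymp n$ open.

## Appendix A. Conventions and Standard Bounds

Constants $c,C>0$ may depend on the algorithm and the distribution, and may change from line to line. Put $T=\log m$. We ignore null sets on which two coordinates or two responses coincide.

Let $A_0\supset A_1\supset\cdots$ be the nodes containing $x$. Write $N(B)$ for the number of structure points in $B$, and $N_t=N(A_t)$. Each step has independent *auxiliary variables*: the type of cut, a coordinate, a tie-breaker, and a sequence of uniform proposals for the relative threshold. A random cut uses the first admissible proposal.

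In Appendices B–D, $x$ is uniform and independent of everything else. Let $\mathcal F_t$ be generated by the whole structure sample, the nodes $A_0,\dots,A_t$, and the auxiliary variables used so far. **Given $\mathcal F_t$, the target is uniform on $A_t$.**

Let $A_{j,a}$ be the part of a box $A$ with relative position at most $a$ in coordinate $j$. With $N=N(A)$ and $n_1=N(A_{j,a})$, put
$$
S_A(j,a)=\sum_{X_i\in A_{j,a}}\Big(I_i-\frac{\lceil\tau N\rceil}N\Big),\qquad \Gamma_A(j,a)=|S_A(j,a)|\sqrt{\frac N{n_1(N-n_1)}}.
$$
Then $\Gamma_A=\sqrt{N\Delta}$. Let $\Gamma_A^*$ be its maximum over admissible cuts.

We use four standard facts.

**(F1)** With probability at least $1-1/m$, every box $Q\subset\mathbb R^{p+1}$ contains $m\mathbb P(Q)+O(\sqrt{m\mathbb P(Q)T}+T)$ structure points (Vapnik, 1998).

**(F2)** For $N$ uniform points in $[0,1]^{p+1}$, let $\nu(Q)=\#Q-N|Q|$. If $v\le1$ and $C\sqrt{\log(e/v)}\le t\le\sqrt{Nv}$, then $\sup_{|Q|\le v}|\nu(Q)|\le t\sqrt{Nv}$ except with probability $Ce^{-ct^2}$ (Talagrand, 1996; Giné and Guillou, 2001).

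**(F3)** The uniform empirical process of $N$ points can be coupled to a Brownian bridge so that their uniform distance is at most $(C\log N+t)/\sqrt N$, except with probability $Ce^{-ct}$ (Komlós et al., 1975).

**(F4)** A U-statistic of order $s$ with kernel $h$ has variance at most $(s/n)\operatorname{Var}h$. Its mean squared distance from its Hájek projection is at most $(s/n)^2\operatorname{Var}h$. If $|h|\le1$, it deviates from its mean by more than $t$ with probability at most $2e^{-ct^2n/s}$ (Hoeffding, 1963; Wager and Athey, 2018).

Let $R$ be as in Assumption 2 when that assumption is in force, and $R=\{1,\dots,p\}$ otherwise. Let $d_R(B)$ be the longest side of $B$ among the coordinates in $R$, with $d_\emptyset=0$. The signal becomes undetectable at the time
$$
t_0=\min\{t:N_t\,d_R(A_t)^2\le e^{-T^{1/4}}\}.\tag{A.1}
$$

**Lemma 1.** Under Assumption 1, the following hold uniformly in $x$.

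1. On the event in (F1), a cut of a node with at least $T^2$ points keeps a fraction in $[c,1-c]$ of the side being cut.
2. Except with probability $Cm^{-c}$, we have $\operatorname{diam}L(x)\le m^{-c}$, the time $t_0$ is reached, and $N_{t_0}\ge m^c$.
3. $\omega(x)\ge cT^{1-p}$.

*Proof.* Part 1 follows from admissibility and the bounds on the density of $X$.

For part 2, choose $c'$ so that $N_t\ge\alpha^tm\ge\sqrt m$ for $t\le c'T$. Each step cuts coordinate $j$ with probability at least $\gamma/p$. By part 1 and Chernoff's bound, $\operatorname{diam}A_{\lfloor c'T\rfloor}\le m^{-c}$ except with probability $Cm^{-c}$. On this event, either $t_0\le c'T$, or (A.1) is met before the count falls below $\alpha m^{2c}e^{-T^{1/4}}$.

For part 3, the leaf contains a structure point, so $|L(x)|\ge\min_i\prod_j|X_{ij}-x_j|$. For small $u$, each product is at most $u$ with probability $O(u\log^{p-1}(1/u))$. Hence $mP(L(x))\ge cT^{1-p}$ with probability at least $1/2$. ∎

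## Appendix B. Restarting a Greedy Path

We construct approximate regeneration times. The idea comes from random walks in random environments (Sznitman and Zerner, 1999; Comets and Zeitouni, 2004).

The *content* of a node consists of the relative positions of its points and of the target, the ranks of its responses, and the auxiliary variables of later steps. The *count shape* of $A_t$ is $\Pi\sum_{u<t}\log(N_{u+1}/N_u)e_{j_u}$, where $j_u$ is the coordinate cut at step $u$. In the noise model, let $\hat Z(b)$ be the count shape at the first time that $N_t\le Ne^{-b}$. Then $|\hat Z(b)-\hat Z(b')|\le|b-b'|+C$. Fix $\varepsilon=1/100$.

**Lemma 2 (Restart).**

**(N)** In the noise model, let $\ell$ be large, $0\le b\le\ell$, and $M=Ne^{-b}\ge e^{2\ell^\varepsilon}$. One can define an integer $N'$, vectors $z',\zeta\in\mathbb H$ and a model $\mathcal M'$ with the following properties.

- (a) $Me^{-\ell^\varepsilon}\le N'\le M$ and $|z'-\hat Z(b)|\le\ell^\varepsilon$. The law of $(N',z')$ is invariant under permutations of the coordinates.
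- (b) Given $(x,N',z',\hat Z(b))$, the vector $\zeta$ is uniform on a fixed centered ball in $\mathbb H$, and $\mathcal M'$ is an independent noise model with $N'$ points.
- (c) Except with negligible probability, $\mathcal M'$ is the content of a node $B'$ on the path, and $Z(B')=z'+\zeta$. On this event, $\log(N|B'|/N')$ and the difference between the shape and count shape of $B'$ are negligible.
- (d) The law of $N'$ dominates $\ell^{-\varepsilon}$ times a probability measure depending only on $(M,\ell)$.

**(G)** Under Assumption 1, let $\ell=T$. One can define $N'\in[m^c,m]$, $Z'\in\mathbb H$ and $\mathcal M'$ such that, given $(x,N',Z')$, the model $\mathcal M'$ is a noise model with $N'$ points. Except with negligible probability, it is the content of a node of shape $Z'$ reached within $T^\varepsilon$ steps after $t_0$.

We prove both cases together. In case (N), let $t_0$ be the first time that $N_t\le M$, and put $u_0=0$. In case (G), put $u_0=\max(t_0-K,0)$. Here $K=\lfloor\ell^{\varepsilon'}\rfloor$, with $\varepsilon'>0$ so small that every fixed power of $K$ used below is at most $\ell^{\varepsilon/2}$. The construction ends by time $t_*=t_0+\lfloor\ell^{\varepsilon/2}\rfloor=O(\ell)$. In case (G) we carry it out only when $N_{t_0}\ge m^c$. Thus every node up to time $t_*$ contains at least $e^{K^2}$ points.

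### B.1 Typical Nodes

Put $\varsigma=e^{-K^{3/2}}$ and $J_0=[\alpha/2,1-\alpha/2]$. Call a box $B$ *even* if, for all $j$, $a$ and $y$,
$$
\big|\#\{i:X_i\in B_{j,a},\,Y_i\le y\}-a\,\#\{i:X_i\in B,\,Y_i\le y\}\big|\le3K\sqrt{N(B)}.
$$
Call a box $A$ *typical* if it has the following three properties.

- **(T1)** Every box $B\subset A$ satisfies $\big|N(B)/N(A)-|B|/|A|\big|\le\varsigma$, and is even if $|B|\ge e^{-K}|A|$.
- **(T2)** $|\Gamma_A(j,a)-\Gamma_A(j,a')|\le CK(|a-a'|+\varsigma)^{1/2}$ for all $j$ and all $a,a'\in J_0$.
- **(T3)** For every $j$, every interval $J$ of length $w\ge\varsigma^{1/4}$, every $h\ge\varsigma^{1/4}$ and every $z$,
$$
\operatorname{Leb}\{a\in J\cap J_0:|\Gamma_A(j,a)-z|\le h\}\le CK^2h\sqrt w.
$$

**Lemma 3.** Suppose a box $H$ contains $N_H\ge e^{K^2}$ independent uniform points, with responses independent of the positions. Except with probability $Ce^{-cK^2}$, every box $A\subset H$ whose sides are at least a quarter of those of $H$ is typical.

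*Proof.* Take $H=[0,1]^p$ and uniform responses. Applying (F2) at dyadic values of $v$ shows that, with the required probability,
$$
|\nu(Q)|\le K\sqrt{N_H\max(|Q|,\varsigma)}\qquad\text{for all boxes }Q.\tag{B.1}
$$
This gives (T1).

Let $\hat y$ be the $\lceil\tau N(A)\rceil$-th smallest response in $A$. Put $\xi_y(B)=\nu(B\times[0,y])-\tau\nu(B\times[0,1])$. The definition of $\hat y$ gives $N_H|A|(\hat y-\tau)=-\xi_{\hat y}(A)+O(1)$, and therefore
$$
S_A(j,a)=\xi_{\hat y}(A_{j,a})-a\,\xi_{\hat y}(A)+O(1).\tag{B.2}
$$
By (B.1), $|\hat y-\tau|\le\varsigma$, so replacing $\hat y$ by $\tau$ costs $O(K\sqrt{\varsigma N_H})$. Moving $a$ and the faces of $A$ by at most $\delta$ changes $A$ and $A_{j,a}$ by boundedly many boxes of volume $O(\delta)$. Hence it changes $\Gamma_A(j,a)$ by at most $CK\sqrt{\delta+\varsigma}$. This proves (T2). Also $\Gamma_A\le CK$ on $J_0$.

The same continuity reduces (T3) to grids of mesh $\varsigma$ for $A$, $J$, $h$ and $z$. These grids have $e^{O(K^{3/2})}$ elements. Fix one element, and condition on $N(A)$ and the indicators $I_i$. The positions with $I_i=0$ and those with $I_i=1$ are independent uniform samples. By (F3) and (T1), outside an event of probability $Ce^{-cK^2}$ we have on (B.1)
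$$
\Gamma_A(j,a)=\sqrt{\tau(1-\tau)}\,\frac{|\mathbb B(a)|}{\sqrt{a(1-a)}}+O(K\varsigma),\qquad a\in J_0,
$$
where $\mathbb B$ is a Brownian bridge.

On $J_0$, the process $\mathbb B(a)/\sqrt{a(1-a)}$ is Markov, with transition densities at most $C|a-a'|^{-1/2}$. From any starting state, its expected occupation time during $J$ of a set of measure $O(h)$ is therefore at most $Ch\sqrt w$. By the Markov property, the $k$-th moment of this time is at most $k!(Ch\sqrt w)^k$. So the bound in (T3) fails with probability at most $Ce^{-cK^2}$. A union bound over the grids finishes the proof. ∎

**Except with negligible probability, all nodes $A_u$ with $u_0\le u\le t_*$ are typical.** To see this, condition on $x$ and consider the $O(\ell^p)$ boxes
$$
H=[0,1]^p\cap\prod_j[x_j-2^{-i_j},x_j+2^{-i_j}],\qquad 0\le i_j\le C\ell.
$$
The nodes have sides at least $e^{-O(\ell)}$, by induction from (T1) in case (N) and by Lemma 1 in case (G). Each node therefore lies in one such $H$ whose sides are at most four times its own. In case (N), apply Lemma 3 to each $H$, conditionally on $N(H)$.

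In case (G), $\max_i\Phi(Y_i)\le CT$ except with probability $1/m$. Condition on the responses and on which points lie in $H$. Each position then has a log-density that varies by at most $CT\,d_R(H)$. Summing squared Hellinger distances shows that the positions are within total variation distance
$$
CT\sqrt{N(H)}\,d_R(H)\tag{B.3}
$$
of a uniform sample. By (F1) and (A.1), the boxes $H$ needed for $u\ge u_0$ satisfy $N(H)d_R(H)^2\le e^{-T^{1/4}+CK}$. So (B.3) is negligible, and Lemma 3 applies again.

### B.2 Rearranging the Points of a Small Box

A *rearrangement* of $B$ gives its points new positions in $B$, keeps their responses, and produces an even configuration.

Suppose $B\subset A$ is even. Index the splits of $A$ by the coordinate $j$ and the number $i$ of points sent left. Say that $(j,i)$ *touches* $B$ if the closed interval between the $i$-th and $(i+1)$-th order statistics meets the $j$-th side of $B$.

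A rearrangement preserves the indicators $I_i$ of $A$ and the set of touching splits. It also preserves the criterion and threshold of every split that does not touch $B$. At any fixed threshold, it changes $n_1$ and $S_A$ by $O(K\sqrt{N(B)})$. Since $S_A$ is 1-Lipschitz in $i$, it changes $\Gamma_A$ at an admissible $(j,i)$ by at most $C_1K\sqrt{N(B)/N(A)}$. Thus the cut of $A$, whether greedy or random, is unchanged under the following condition.

> **(★)** In each coordinate, neither the first nor the last admissible split touches $B$. Every admissible split touching $B$ has $\Gamma_A<\Gamma_A^*-C_1K\sqrt{N(B)/N(A)}$.

Condition (★) passes from $B$ to its sub-boxes.

Now let $A$ be typical, and let $\varsigma^{1/4}\le\lambda\le\alpha/8$. Call a relative position $a$ in coordinate $j$ *$\lambda$-safe* if it is more than $2\lambda$ from both $\alpha$ and $1-\alpha$, and if
$$
a\in[\alpha,1-\alpha]\quad\Longrightarrow\quad\Gamma_A(j,a)<\Gamma_A^*-K^2\sqrt\lambda.
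$$
Suppose that, for every $j$, the $j$-th side of $B$ lies within $\lambda_j$ of a $\lambda_j$-safe position. Then (★) holds. Indeed, (T1) places the extreme admissible splits within $O(\varsigma)$ of $\alpha$ and $1-\alpha$, and gives $N(B)/N(A)\le3\lambda_j$. By (T2), a touching admissible split exceeds the value at the safe position by at most $CK\sqrt{\lambda_j}$, which is $o(K^2\sqrt{\lambda_j})$.

Finally, consider an interval of relative length $w$. By (T3), the proportion of its positions that are not $\delta w$-safe is at most
$$
CK^4\sqrt\delta,\qquad\text{provided }\varsigma^{1/4}\le\delta w\le\alpha/8.\tag{B.4}
$$

### B.3 Remote Ancestors

**Except with negligible probability, (★) holds for every pair $(A_u,A_{u+K})$ with $u+K\le t_*$.**

By Chernoff's bound for the random cuts, we may assume that all sides of $A_{u+K}$ are at most $e^{-c_1K}$ relative to those of $A_u$. For $u\ge u_0$, condition on $\mathcal F_u$ and apply (B.4) with $w=1$ and $\delta=e^{-c_1K}$. The target is safe except with negligible probability, which gives (★).

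The nodes with $u<u_0$ occur only in case (G), and may carry signal. Put $k=\lfloor e^{c_2K}\rfloor$ and $h=k^{-3}$, with $c_2$ small. In each coordinate, divide the admissible splits into $k$ consecutive blocks of nearly equal size. Call a block *critical* if it is the first or last, or if it contains a split with $\Gamma_A\ge\Gamma_A^*-h$. We show that all boxes with $N\ge m^c$ points simultaneously have $O(\sqrt k)$ critical blocks.

By (F1), the sample quantile of such a box lies in a fixed compact subset of $\mathcal Y$. Condition on all covariates. Fix the set of points in the box and a candidate for the point attaining its quantile, and condition on that point's response $y$. The other indicators $\mathbf 1\{Y_i\le y\}$ are independent, with means in $[c,1-c]$. Use them to form $S_A$ and $\Gamma_A$, and let $M_i$ be the maximum of $\Gamma_A$ on block $i$.

Given all indicators outside block $i-1$, the maximum $M_i$ is a convex piecewise linear function of their sum over block $i-1$. All its slopes are at least $2/\sqrt N$ in absolute value. The sum has point probabilities at most $C\sqrt{k/N}$. So for fixed $z$, the conditional probability that $M_i\in[z-h,z+h]$ is at most
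$$
C(1+h\sqrt N)\sqrt{k/N}\le k^{-2}.
$$
By successive conditioning, this happens for $\sqrt k$ or more blocks $i\ge2$ of one parity with probability at most $k^{-\sqrt k}$. There are only $m^{O(1)}$ choices of point set, quantile point and $z\in h\mathbb Z\cap[0,\sqrt m]$. A union bound proves the claim about critical blocks.

By (F1), each block has relative width $O(1/k)$. Given $\mathcal F_u$, the target therefore lies within $1/k$ of a critical block with probability $O(k^{-1/2})$. Otherwise no split in a critical block touches $A_{u+K}$, provided $c_2<c_1$. For small $c_2$, we also have $C_1K(1-\alpha)^{K/2}<h$. This gives (★).

### B.4 Recentering the Target

The next device is a form of Nummelin's (1978) splitting. Fix a law for $w\in[0.17,0.18]^p$ under which
$$
(\log w_1,\dots,\log w_p)=\zeta+\vartheta(1,\dots,1),
$$
where $\zeta$ is uniform on a small centered ball of $\mathbb H$, and $\vartheta$ is independent and uniform on a short interval. This law has a bounded density $\pi_0$.

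Start at a node $B$, rescaled to the unit cube. Suppose the next $2p$ steps are random cuts, two for each coordinate in turn, with first proposals $l_j$ and $u_j$. Put $w_j=u_j(1-l_j)$ and $B'=\prod_j[l_j,l_j+w_j]$. We say that *recentering occurs* if, in addition, $x\in[0.4,0.6]^p\cap B'$ and an extra coin succeeds. The coin has success probability $c\,\pi_0(w)\prod_j(1-l_j)/w_j$.

On this event, the density of $(l,w)$ given $x$ is proportional to $\pi_0(w)\mathbf 1\{x\in B'\}/|B'|$. **So given $x$ and recentering, $w$ has density $\pi_0$, and the relative position of $x$ in $B'$ is uniform and independent of $w$.** The event does not involve the observations in $B$.

All the proposals involved lie in $[0.21,0.6]$. They are therefore admissible under (T1), and $B'$ is then the node reached after the $2p$ steps.

Consider the smaller event on which the cuts have the stated types, the coin succeeds, $B'\subset[0.4,0.6]^p$, and the path reaches $B'$. This event is measurable in $(\mathcal F_t)$ after the $2p$ steps. It has probability at least $c$ when the target is uniform on $B$ and the proposals above are admissible.

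### B.5 Trials

Put $\delta=K^{-12}$ and $g=\lceil\log(1/\delta)/\log(4/3)\rceil$. Starting at $t_0$, divide time into trials of $pg+2p$ steps. For a trial starting at time $t$, put $B=A_{t+pg}$. Call $B$ *shielded* if every rearrangement of $B$, with the auxiliary variables fixed, reproduces the nodes $A_0,\dots,A_{t+pg}$. The trial *succeeds* if $B$ is shielded and recentering occurs from $B$.

Let $\mathcal G_t\in\mathcal F_t$ be the event that the conclusions of B.1 and B.3 hold up to time $t$. Condition on $\mathcal F_t$, assume $\mathcal G_t$, and consider two independent events.

1. The next $pg$ steps are random cuts, $g$ in each coordinate, with first proposals in $[1/4,3/4]$. This has probability at least $(\gamma/2p)^{pg}\ge K^{-C}$.
2. For all $j$ and all $u\ge0$ with $t-K<u<t$, the target is $\delta w_{uj}$-safe in $A_u$. Here $w_{uj}\ge e^{-CK}$ is the $j$-th side of $A_t$ relative to that of $A_u$. By (B.4), this has probability at least $1-CK^5\sqrt\delta\ge1/2$.

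When both occur, $B$ is even by (T1), and its sides are at most $\delta$ relative to those of $A_t$. Condition (★) holds for the recent ancestors by safety, and for the remote ones by B.3. The last $pg$ cuts use admissible first proposals that avoid the interior of $B$, so rearrangement does not affect them either. Hence $B$ is shielded.

Together with B.4, this shows that success contains an event, measurable at the end of the trial, whose conditional probability on $\mathcal G_t$ is at least $K^{-C}$. One of the first $K^{C+1}$ trials therefore succeeds, except with negligible probability. These trials end before $t_*$.

### B.6 The Law at the First Success

Let $E$ be the event that all trials before a given one fail, and that its box $B$ is shielded and even. On $E$, a rearrangement preserves $B$, the path to $B$ and the counts along that path. It also preserves the outcome of every earlier trial, because whether an earlier box is shielded depends on the positions inside it only through the path. So it preserves $E$.

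Fix $x$, the earlier auxiliary variables, all responses, an index set $\mathcal I$, and the positions with indices outside $\mathcal I$. Consider the positions $(X_i)_{i\in\mathcal I}$ for which $E$ holds and $\mathcal I$ indexes the points of $B$. By the invariance just shown, they form a disjoint union, over the possible boxes $B$, of the sets of all even configurations in $B$. Each of these sets has positive measure, so the union is countable.

It follows that, given these data, $E$ and $B$, the positions have their original product law on $B$, conditioned on evenness. By Lemma 3 and (B.3), we may couple them to an exactly uniform sample, with negligible probability of error.

Now apply recentering to this uniform sample. Let $\mathcal M'$ be the content of $B'$ and $N'$ its count, and put $z'=Z(B)$ and $Z'=z'+\zeta$. Given $B'$, the count is $\operatorname{Bin}(N(B),e^{p\vartheta})$. This law involves neither $\zeta$ nor the relative position of $x$ in $B'$. We obtain (b), and the conditional law asserted in (G).

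If no trial succeeds, or the first successful box is not even, or a stated bound on $N'$ or $z'$ fails, we use default values. These are $(N',z')=(\lfloor M\rfloor,\hat Z(b))$ in case (N) and $(m,0)$ in case (G), with $\zeta$ and $\mathcal M'$ drawn afresh. This has negligible probability and preserves the conditional laws. Numbering the coordinates at random before the construction gives the symmetry in (a). Property (c) follows by applying (T1) at each of the $O(\ell)$ steps.

For (d), consider the first trial on $\mathcal G_{t_0}$. Require each of its first $pg$ cuts to remove the end farther from $x$ and to keep a fraction in $[1/2,3/4]$. This still has probability at least $K^{-C}$, and given it the fractions are i.i.d. uniform. Let $\mu$ be the mean of their logarithm, and put $M'=Me^{pg\mu}$.

Since $N_{t_0}\in[\alpha M,M]$, the classical local limit theorem and (T1) put $N(B)/M'$ in any fixed neighborhood of one with probability at least $c/\sqrt g$. The event that this happens with $B$ shielded and even belongs to $\mathcal F_{t_0+pg}$, so recentering follows with probability at least $c$. The binomial parameter $e^{p\vartheta}$ has a density bounded below on a fixed interval. Hence $\mathbb P(N'=i)\ge K^{-C}/M'$ whenever $i/M'$ lies in the middle third of that interval. This proves (d) and completes Lemma 2. ∎

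## Appendix C. Proof of Theorem 1

### C.1 The Volume of the Leaf

Let $\phi$ be bounded by one and 1-Lipschitz, and put $u(N)=\mathbb E\phi(\log(N|L(x)|))$. By Lemma 2, $u(N)=\mathbb Eu(N')$ up to a negligible error.

For $1\le i\le\ell^{1-\varepsilon}/4$, put $M_i=\exp\{\ell/2-(i-1)\ell^\varepsilon\}$. Let $o_i$ be the oscillation of $u$ on $[M_ie^{-\ell^\varepsilon},M_i]$, and $o_0$ its oscillation on $[e^{\ell/2},e^\ell]$. Property (d) with $M=M_i$ gives
$$
o_{i-1}\le(1-\ell^{-\varepsilon})\,o_i+\text{negligible}.
$$
So $o_0$ is negligible, uniformly in $\phi$. Summing over $\ell=(3/2)^k$ shows that the laws of $\log(N|L(x)|)$ are Cauchy in the bounded Lipschitz metric. They converge to the law of a real random variable, which we call $\log\Lambda$.

### C.2 The Diffusion Constant

If $p=1$, take $\sigma=1$. Otherwise put $v_N(b)=\{\mathbb E|\hat Z(b)|^2/b\}^{1/2}$.

**Lemma 4.** There are $\sigma>0$ and $b_0\in[1,2]$ such that, as $b\to\infty$ through the values $b_02^k$,
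$$
\sup_{N\ge e^{3b}}\big|v_N(b)^2-(p-1)\sigma^2\big|\to0.
$$

*Proof.* **Step 1: Fixed $b$.** By (B.2) and Donsker's theorem, $\Gamma_A(j,a)$ converges in law to a constant multiple of
$$
\frac{|\mathbb W(A_{j,a})-a\mathbb W(A)|}{\sqrt{|A|a(1-a)}},
$$
where $\mathbb W$ is Gaussian white noise. The convergence is uniform over $a\in J_0$ and boxes with volume bounded below. The admissible interval converges to $[\alpha,1-\alpha]$. Hence any fixed number of steps of the path converges in law, provided the limiting maximizers are almost surely unique.

Suppose the first tie occurs in a node $A$, between cuts in coordinates $j$ and $j'$. Choose a closed rational box $H$ in the interior of $A$, whose $j$-th side $J$ contains the first threshold in its interior. Choose a rational interval $J'$ containing the second threshold, disjoint from $J$ if $j=j'$. Let $h$ equal $1$ and $-1$ on the two halves of $H$ in coordinate $j$, and zero elsewhere.

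Adding $\lambda h$ to the noise changes the criteria of $A$ and its ancestors only at thresholds in $J$, in coordinate $j$. For small $|\lambda|$, the earlier cuts are unchanged, because the greedy ones are unique maximizers lying outside this set. For small $\lambda$ of a suitable sign, the first tied value increases strictly, so the maximum is no longer attained in $J'$.

Fix the depth and $(j,j',H,J')$. On any line in the direction $h$, each point at which the corresponding tie occurs is thus isolated from one side. Such points are countable. The component of $\mathbb W$ along $h$ is Gaussian and independent of the rest, so the tie has probability zero. A countable union proves uniqueness.

Choose $b_0$ so that no limiting variable $-\log|A_t|$ has an atom at any $b_02^k$. For these values of $b$, the limit $v(b)=\lim_Nv_N(b)$ exists.

**Step 2: Doubling.** Apply Lemma 2 with $\ell=b$ and $N\ge e^{4b}$. Except with negligible probability,
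$$
\hat Z(2b)=\hat Z(b)+\hat Z'(b)+O(b^\varepsilon),
$$
where $\hat Z'$ is computed in $\mathcal M'$. All these vectors are $O(b)$. By permutation symmetry, $\hat Z'(b)$ has mean zero given $(N',\hat Z(b))$. Therefore
$$
v_N(2b)=\Big\{\tfrac12v_N(b)^2+\tfrac12\mathbb Ev_{N'}(b)^2\Big\}^{1/2}+O(b^{\varepsilon-1/2}).\tag{C.1}
$$
Letting $N\to\infty$ shows that $v(b)$ has a limit $v_\infty$, with $|v(b)-v_\infty|\le Cb^{\varepsilon-1/2}$.

If $N\ge n_0e^{4b}$, then $N'\ge n_0e^{2b}$. So by (C.1), the quantity $\sup_{N\ge n_0e^{2b}}|v_N(b)-v_\infty|$ grows by at most $Cb^{\varepsilon-1/2}$ when $b$ doubles. Choosing a large starting value of $b$, and then a large $n_0$, proves the uniform convergence.

**Step 3: Positivity.** Apply Lemma 2 with $b=0$ successively, $\lfloor\ell^{1-\varepsilon}\rfloor$ times. Follow the last model until the count is at most $Ne^{-\ell}$. Up to negligible errors, this writes $\hat Z(\ell)$ as the sum of the i.i.d. vectors $\zeta_i$ and a term independent of them. Thus $v(\ell)\ge c\ell^{-\varepsilon/2}$. For large $\ell$ this exceeds $C\ell^{\varepsilon-1/2}$, so $v_\infty>0$. Put $\sigma^2=v_\infty^2/(p-1)$. ∎

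### C.3 Fourier Inversion

Let $\ell=\log N$, and choose $b\asymp\ell^{1/10}$ from the sequence in Lemma 4. Apply Lemma 2 repeatedly with this $b$, each time to the model just produced, until the count is below $e^{3b}$. This gives counts $N^{(1)},\dots,N^{(k)}$, increments $z_i=z_i'+\zeta_i$, and a final model with leaf $L_*$. By (a), $k\sim\ell/b$ and $N^{(k)}\ge e^b$. Put
$$
Z_N=\sum_{i\le k}z_i+Z(L_*),\qquad\Lambda_N=N^{(k)}|L_*|,
$$
and let $U_N$ be the relative position of the target in $L_*$. Parts 1 and 2 follow from (c) and C.1. Part 3 is trivial for $p=1$, so assume $p\ge2$.

Condition on the counts and the final model. The $z_i$ are then independent and bounded by $Cb$, and their laws are permutation invariant. Each has mean zero and covariance $\sigma_i^2I$ on $\mathbb H$, with $\sigma_i^2\le Cb^2$. By Lemma 4 and (a), the mean of $\sigma_i^2$ given the preceding counts is $\sigma^2b(1+o(1))$, uniformly. Azuma's inequality gives
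$$
\sum_i\sigma_i^2=\sigma^2\ell\,(1+o(1))
$$
except with negligible probability.

For $|t|\le c/b$, the characteristic function of $\sum_iz_i$ equals
$$
\exp\Big\{-\tfrac12|t|^2\sum_i\sigma_i^2\,\big(1+O(b|t|)\big)\Big\}.
$$
For $|t|>c/b$, its modulus is at most $|\mathbb Ee^{\mathrm i\langle t,\zeta\rangle}|^k$. The integral of this bound over that region is $O(e^{-ck/b^2})$, which is negligible. Fourier inversion shows that the density of $\sum_iz_i$ is uniformly within $o(\ell^{-(p-1)/2})$ of $\varphi_{\sigma^2\ell}$. On the exceptional event, the density is still bounded by the maximum density of $\zeta$.

Finally, $|Z(L_*)|\le-\log|L_*|\le3b+|\log\Lambda_N|=o_p(\sqrt\ell)$. This shift changes $\varphi_{\sigma^2\ell}$ by $o(\ell^{-(p-1)/2})$ in expected supremum norm. Averaging over the conditioning proves part 3. ∎

## Appendix D. Proof of Theorem 2

### D.1 The Overlap of Two Leaves

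Let $L$ and $\tilde L$ be the leaves containing $x$ in two independent trees. Put $\lambda=mP(L)$ and $\tilde\lambda=mP(\tilde L)$. By definition,
$$
2\omega(x)^2\eta_s(x)=\mathbb E\left[mP(L\cap\tilde L)\,\frac{1-(1-\lambda/m)^m}\lambda\,\frac{1-(1-\tilde\lambda/m)^m}{\tilde\lambda}\,\Big|\,x\right].
$$
The integrand is at most one. Let $U$ and $\tilde U$ be the relative positions of $x$ in the two leaves. Put $z=Z(L)-Z(\tilde L)$ and $t_j=z_j+p^{-1}\log(\lambda/\tilde\lambda)$. By Lemma 1, the density of $X$ is constant on $L\cup\tilde L$ up to negligible errors. We may therefore replace the integrand by
$$
\Psi=\frac{(1-e^{-\lambda})(1-e^{-\tilde\lambda})}{\sqrt{\lambda\tilde\lambda}}\prod_j\Big\{U_je^{t_j/2}\wedge\tilde U_je^{-t_j/2}+(1-U_j)e^{t_j/2}\wedge(1-\tilde U_j)e^{-t_j/2}\Big\}.
$$
The $j$-th factor is at most $e^{-|t_j|/2}$, so $\Psi\le e^{-|z|/2}$. For independent uniform $U_j,\tilde U_j$, the mean of this factor is $\chi(t_j)$. Moreover,
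$$
\int_{\mathbb H}\prod_j\chi(z_j+t/p)\,dz=\sqrt p\,\chi^{*p}(t).
$$

Apply Lemma 2(G) to each tree, and Theorem 1 to each resulting noise model. By Markov's inequality, the failure probabilities are negligible conditionally on $x$, for $x$ outside a set of negligible measure. When the constructions succeed, $Z(L)=Z'+Z_{N'}$ and $U=U_{N'}$. By (F1), $\log(\lambda/\Lambda_{N'})$ is negligible. In particular, $\omega(x)\to\mathbb E(1-e^{-\Lambda})$ uniformly outside the exceptional set.

Condition on $x$ and, for both trees, on $(N',Z',\Lambda_{N'},U_{N'})$. The density of $Z_{N'}-\tilde Z_{\tilde N'}$ is within $o(T^{-(p-1)/2})$ of $\varphi_{\sigma^2\log(N'\tilde N')}$ in expected supremum norm. This Gaussian density has Lipschitz constant $O(T^{-p/2})$. Integrating $\Psi$ against it and using part 2 of Theorem 1 gives
$$
\eta_s(x)=\kappa\,\mathbb E\big[\varphi_{\sigma^2\log(N'\tilde N')}(Z'-\tilde Z')\,\big|\,x\big]+o(T^{-(p-1)/2}),\tag{D.1}
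$$
uniformly outside the exceptional set.

Since $N'\ge m^c$, the right side is $O(T^{-(p-1)/2})$. On the exceptional set, $\eta_s\le1/(2\omega)\le CT^{p-1}$. This proves part 1, and shows that $T^{(p-1)/2}\eta_s$ is uniformly integrable.

### D.2 The Levels Driven by the Signal

**Lemma 5.** Under Assumptions 1 and 2, there is a deterministic $\mathbf c\in\mathbb H$ such that, conditionally on $x$ and in probability,
$$
\frac{\log N_{t_0}}T\to\theta,\qquad\frac{Z(A_{t_0})-T\mathbf c}{\sqrt T}\xrightarrow{d}\mathcal N(0,\Sigma).
$$

*Proof.* If $r=0$, then $t_0=0$ and there is nothing to prove. Let $r\ge1$. We may discard events of probability $o(1)$. In particular, assume that (F1) holds and that $\min_{j\in R}|\partial_jq(x)|\ge1/T$.

Let $t_1$ be the first time after $T^{1/4}$ that begins $p$ consecutive random cuts, in coordinates $1,\dots,p$. Let $t_2$ be the first time that $N_td_R(A_t)^2\le e^{T^{1/4}}$. We may assume that $t_1\le2T^{1/4}$ and $\operatorname{diam}A_{t_1}\le e^{-cT^{1/4}}$. Counts decrease geometrically, so $t_0-t_2=O(T^{1/4})$. Only the steps between $t_1$ and $t_2$ affect the limits.

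**Step 1: The greedy cuts.** Consider a node in this range, with sides $w_j$, count $N$ and sample quantile $\hat y$. Put $w=\max_{j\in R}w_j$. By (F1), $\hat y=q(x)+O(w)$. For $x'$ in the node,
$$
F(\hat y\mid x')=\tau+f_\tau(x)\{\hat y-q(x)-\nabla q(x)^\top(x'-x)\}+O(w^2).
$$
The density of $X$ varies over the node by a factor $1+O(w)$. A second use of (F1) gives
$$
\sqrt{\Delta(j,a)}=\tfrac12f_\tau(x)\,|\partial_jq(x)|\,w_j\sqrt{a(1-a)}+O\big(w^2+\sqrt{T/N}\big).
$$
Let $\lambda_j$ be $|\partial_jq|$ at the center of $A_{t_1}$, and put $\varrho=e^{-cT^{1/4}}$ with $c$ small. A greedy cut then selects a coordinate in $R$ that maximizes $\lambda_jw_j$ to within a factor $1-\varrho$, at a relative position within $\varrho$ of $1/2$. Each admissible interval has endpoints within $\varrho$ of $\alpha$ and $1-\alpha$.

**Step 2: An ideal path.** Start a second path at $A_{t_1}$, with the same target, types of cut and random coordinates. Its random thresholds are uniform on $[\alpha,1-\alpha]$. Its greedy cuts halve the side that maximizes $\lambda_jw_j$. The target is uniform in each ideal node, so the fractions kept by the random cuts are i.i.d. copies of $U^*$.

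Couple the random cuts of the two paths to have the same absolute threshold with maximal probability. Let $\delta_t$ be the largest distance between corresponding faces, relative to the side length. While the paths make the same choices, $\delta_{t+1}\le C(\delta_t+\varrho)$. The distance returns to zero whenever $2p$ consecutive random cuts replace all the faces. Except with negligible probability, this happens in every stretch of $T^{1/8}$ steps. Hence $\delta_t\le\sqrt\varrho$.

The choices can first differ in three ways: the coupling of a random threshold fails, the target lies within $C\sqrt\varrho$ of a midpoint, or two of the numbers $\log(\lambda_jw_j)$ lie within $C\sqrt\varrho$ of each other. The first two have probability $O(\sqrt\varrho)$ per step. So does the third. Indeed, ideal greedy cuts leave these numbers unchanged modulo $\log2$, and each number has received an independent increment with bounded density from the first $p$ cuts. The coupling therefore lasts until $t_2$ with probability tending to one.

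**Step 3: Conditioning on the target.** Attempt recentering on the ideal path in successive blocks of $2p$ steps. By B.4, it occurs within $T^{1/4}$ steps with probability tending to one. At the first success, the relative position is uniform even conditionally on $x$, $A_{t_1}$ and the side lengths. The ideal rule depends on the current node only through its side lengths. So the later kept fractions are i.i.d. copies of $U^*$ conditionally on $x$.

Let $\Omega_t$ be the norm of the centered vector $(\log(\lambda_jw_j))_{j\in R}$. A greedy step subtracts $\log2$ from its largest entry. By symmetry, a random step contributes no linear drift to $\Omega_t^2$. Thus $\Omega_t^2$ has drift at most $C-c\,\Omega_t$, and $\Omega_t$ has bounded increments and negative drift above a constant. By Azuma's inequality, $\Omega_t=O(T^{1/4})$ throughout, with probability tending to one.

Up to $O(T^{1/4})$, the vector $(-\log w_j)_{j\le p}$ is therefore a sum of i.i.d. copies of $\mathbf v$. Since $\log N_t=T+\sum_j\log w_j+O(1)$, the quantity $\log(N_td_R(A_t)^2)$ equals $T$ minus the corresponding sum of copies of $D$, with the same error. The variable $D$ is bounded above and away from zero. Hence $t_2$ is within $O(T^{1/4})$ of the time at which that sum first exceeds $T$.

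By the renewal-reward central limit theorem (Gut, 2009), the sum of the copies of $\mathbf v$ at this time is asymptotically normal. Its asymptotic mean is $T\,\mathbb E\mathbf v/\mathbb ED$, and its asymptotic covariance is $T\operatorname{Cov}(\mathbf v-D\,\mathbb E\mathbf v/\mathbb ED)/\mathbb ED$. Projecting onto $\mathbb H$ gives the limit for the shape. The identity $\log N_{t_0}=-2\log d_R(A_{t_0})+O(T^{1/4})$ gives the limit $\theta$. ∎

By Lemma 2(G), the limits in Lemma 5 also hold for $(N',Z')$. The two trees are independent given $x$. With $G,\tilde G$ independent $\mathcal N(0,\Sigma)$ vectors, (D.1) yields
$$
T^{(p-1)/2}\eta_s(x)\xrightarrow{p}\kappa\,\mathbb E\varphi_{2\theta\sigma^2}(G-\tilde G)=\eta_{p,r}.
$$
Uniform integrability, the bounded density of $P$, and $T\sim\log s$ complete the proof of Theorem 2. ∎

## Appendix E. Proofs of Theorems 3 and 4

### E.1 Linearization

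Assume Assumptions 1 and 3. Put $a=\sqrt{s/n}$, $\psi_i=\tau-\mathbf 1\{Y_i\le q(X_i)\}$, and
$$
H_n(x)=\frac m{n\,\omega(x)f_\tau(x)}\sum_i\bar W(x,X_i)\psi_i.
$$
We claim that, uniformly in $x$,
$$
\mathbb E\{\hat q(x)-q(x)-H_n(x)\}^2=O(a^2n^{-c}),\qquad\mathbb EH_n(x)^2=a^2\,\frac{\tau(1-\tau)\eta_s(x)}{f_\tau(x)^2}.\tag{E.1}
$$
The second identity follows from the definition of $\eta_s$.

For the first, write the estimating function at $q(x)+u$ as $\sum_iW_i\psi_i+D_n(u)$, where
$$
D_n(u)=\sum_iW_i\big(\mathbf 1\{Y_i\le q(X_i)\}-\mathbf 1\{Y_i\le q(x)+u\}\big).
$$
By honesty, the Hájek projection of $\sum_iW_i\psi_i$ is $\omega f_\tau H_n$. By (F4), their mean squared difference is $O(a^4)$. Assumption 1, Lemma 1 and (F4) give
$$
\mathbb ED_n(u)=-\omega f_\tau u+O\big(u^2+|u|m^{-c}+\epsilon(s)\big),\qquad\operatorname{Var}D_n(u)\le Ca^2\big(|u|+\epsilon(s)\big).
$$
The function $D_n$ is monotone. Summing these variances over a grid of mesh $an^{-c'}$, with $c'$ small, gives
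$$
\mathbb E\sup_{|u|\le aT^p}|D_n(u)+\omega f_\tau u|^2=O(a^2n^{-c}).
$$

At $u=\pm aT^p/2$, the mean of the estimating function has the sign of $-u$ and magnitude at least $caT$. By (F4), $|\hat q-q|\le aT^p/2$ except with probability $Ce^{-cT^2}$. On this event, the change of sign at $\hat q$ bounds $|\sum_iW_i\psi_i-\omega f_\tau(\hat q-q)|$ by the supremum of $|D_n(u)+\omega f_\tau u|$. Truncation controls the complementary event. Since $\omega\ge cT^{1-p}$, this proves (E.1).

### E.2 The Weights and the Normal Limit

Attach independent random signs to the observations, and apply the projection bound in (F4) with these signs in place of the $\psi_i$. This gives
$$
\mathbb E\sum_i\Big\{W_i(x)-\frac mn\bar W(x,X_i)\Big\}^2=O(a^4).
$$
The sum $\sum_i\{(m/n)\bar W(x,X_i)\}^2$ has mean $a^2\omega^2\eta_s$ and variance $O(a^6)$. Also $\sum_iW_i=\omega+O_p(a)$. Hence $\hat\eta(x)=\eta_s(x)+O_p(n^{-c})$, with bounds uniform in $x$. Theorem 2 now gives the limit for $\hat\eta$.

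The summands of $H_n(x)$ are independent, centered and $O(a^2T^{p-1})$. For $x$ outside a set of vanishing measure, their total standard deviation is of order $aT^{-(p-1)/4}$. Lindeberg's theorem and (E.1) give the normal limit.

### E.3 The Risks

The second derivative of the conditional pinball risk is $f(\cdot\mid x)$. With the tail bound in E.1 and the approximation (E.1), this gives
$$
\mathcal E(\hat q)=\frac12\int f_\tau H_n^2\,dP+O_p(a^2n^{-c}).
$$
The integral equals $n^{-2}\sum_{i,j}\psi_i\psi_jQ(X_i,X_j)$, where
$$
Q(x',x'')=m^2\int\frac{\bar W(x,x')\bar W(x,x'')}{\omega(x)^2f_\tau(x)}\,dP(x).
$$
Recall that $\bar W$ is symmetric, $\bar W\le1$ and $m\int\bar W\,dP\le1$. Hence $0\le Q\le CmT^{2p}$ and $\int Q(x',\cdot)\,dP\le CT^{2p}$. The off-diagonal sum is a degenerate U-statistic with variance $O(mT^{4p}/n^2)$. The diagonal sum has variance $O(m^2T^{4p}/n^3)$. Both are $O(a^4n^{-c})$, so
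$$
\mathcal E(\hat q)=\frac sn\left\{\frac{\tau(1-\tau)}2\int\frac{\eta_s}{f_\tau}\,dP+O_p(n^{-c})\right\}.\tag{E.2}$$
Together with Theorem 2, this completes the proof of Theorem 3.

Given the training sample, $\hat V_\tau(S)-V_n^*$ has mean $\mathcal E(\hat q_{-S})-\mathcal E(\hat q)$. The loss is Lipschitz, so by (E.1) and Theorem 2 its conditional standard deviation is $O_p(a/\sqrt n)=O_p(a^2s^{-1/2})$. Apply (E.2) to both forests. By part 1 of Theorem 2, the full forest contributes $O_p(a^2T^{-(p-1)/2})$, which is $o_p(a^2T^{-(d-1)/2})$ because $d<p$. By part 2, the restricted forest contributes the stated constant times $a^2T^{-(d-1)/2}(1+o_p(1))$. This proves Theorem 4. ∎
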